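# Distributed Circle Criterion Observers with a Multivariable Nonlinearity – A Sharp Lower Bound on Two-Way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distributed circle criterion estimator of Wu and Allgöwer can do without undirected communication. For multivariable monotone nonlinearities, in general it cannot. For every $N\ge2$ we give a fully actuated plant of order $N+1$, with a smooth monotone nonlinearity, for which every choice of constant gains admits an unbounded estimation error unless at least $N-1$ pairs of the $N$ nodes communicate in both directions. The bound is sharp, since every undirected spanning tree works. The proof rests on a converse to the equality constraint of the distributed KYP-Lemma and assumes no Lyapunov function. The lower bound does not cover componentwise nonlinearities.

## 1 Introduction

Circle criterion observers handle nonlinearities of unbounded slope with constant gains. They were introduced for componentwise nondecreasing nonlinearities in [1], and extended to multivariable monotone maps in [2] and to incremental quadratic constraints in [3].

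In distributed estimation, several nodes with partial measurements reconstruct the state by exchanging estimates. For jointly observable linear plants, any strongly connected directed graph suffices [4–7]. Recent nonlinear designs also use strongly connected graphs, under Lipschitz assumptions [8].

Wu and Allgöwer [9] joined the two subjects on undirected graphs. They state their design for componentwise nonlinearities, but their proof uses only multivariable monotonicity. To motivate undirected graphs, they show that the KYP equality restricts the gain on a one-way link [9, Corollary 1]. This limits one stability certificate. It leaves open whether multipliers or nonquadratic Lyapunov functions would remove the restriction.

In this paper, we show that for multivariable monotone maps the restriction belongs to the estimator itself. Our main result, Theorem 3, bounds from below the number of two-way links needed by any estimator with the structure of [9]. It assumes a fully actuated plant and a nonlinearity of dimension at least three, whose direct action on its own argument is not completely measured. For a suitable plant the bound is $N-1$, which we show is the exact worst case among plants satisfying the centralized circle criterion. That plant admits an estimator on an undirected path, but on no tournament. With a globally Lipschitz monotone nonlinearity, it admits one on every strongly connected graph.

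The closest earlier result is the corollary of [9] just mentioned. Converse stability theorems are known for dynamic passive uncertainties [10] and for lifted discrete-time Lur'e systems [11]. In distributed optimization, a particular algorithm for undirected graphs is known to fail on directed ones [12]. We know of no earlier lower bound on two-way links that holds for all gains.

Section 2 fixes the setting. Section 3 treats undirected trees and introduces the example. Section 4 proves the converse KYP-Lemma, Section 5 derives the lower bound, and Section 6 applies it.

## 2 Preliminaries

We use the Euclidean norm $|\cdot|$, its induced norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. The standard basis vectors are $f_i$, and $\mathbf 1\in\mathbb R^N$ is the vector of ones. Matrix inequalities refer to definiteness of symmetric matrices.

### 2.1 Communication graphs

Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,N\}$ without loops. Node $k$ receives the estimates of the nodes in $\mathcal N_k$. A *two-way link* is a pair $\{k,j\}$ with $j\in\mathcal N_k$ and $k\in\mathcal N_j$. The number of two-way links is denoted by $m$.

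### 2.2 System model

The plant is
$$\dot x=Ax-B\phi(Hx)+u+B_ww,\qquad y_k=C_kx, \tag{1}$$
with $x\in\mathbb R^n$, a known piecewise continuous input $u\in\mathbb R^n$, and $w\in\mathcal L_2$. Throughout, $B\in\mathbb R^{n\times r}$ has full column rank and $H\neq0$. The matrix $C$ stacks the $C_k$. The known map $\phi:\mathbb R^r\to\mathbb R^r$ is continuous and *monotone*:
$$(v-v')^\top(\phi(v)-\phi(v'))\ge0\quad\text{for all }v,v'.$$
Compared with [9], we have set $B_\phi=-B$ and $g(u)=u$, and omitted the additional Lipschitz term.

### 2.3 Problem statement

An *estimator on $\mathcal G$* always means the structure of [9],
$$\begin{aligned}
\dot{\hat x}_k&=A\hat x_k-B\phi(v_k)+u+L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}K_{kj}(\hat x_j-\hat x_k),\\
v_k&=H\hat x_k+\tilde L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}\tilde K_{kj}(\hat x_j-\hat x_k),
\end{aligned}\tag{2}$$
with arbitrary constant gain matrices. Stacking $e_k=x-\hat x_k$, $z_k=Hx-v_k$ and $\psi_k=\phi(Hx)-\phi(Hx-z_k)$ gives
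$$\dot e=\mathcal Ae-(I\otimes B)\psi+(\mathbf 1\otimes B_w)w,\qquad z=Ee, \tag{3}$$
where $z_k^\top\psi_k\ge0$. The off-diagonal blocks of $\mathcal A$ and $E$ are $K_{kj}$ and $\tilde K_{kj}$ for $j\in\mathcal N_k$, and zero otherwise. The block row sums are
$$\sum_j\mathcal A_{kj}=A-L_kC_k,\qquad \sum_jE_{kj}=H-\tilde L_kC_k. \tag{4}$$

**Problem 1.** Given $W\ge0$ and $\gamma>0$, find gains and constants $c,\alpha>0$ such that, for every input and as long as $x$ exists,

1. $|e(t)|\le c\exp(-\alpha t)|e(0)|$ when $w=0$;
2. $\sum_k\int_0^t e_k^\top We_k\,ds\le N\gamma^2\|w\|_{\mathcal L_2}^2+c|e(0)|^2$.

We will establish two kinds of failure, both with $w=0$. Each rules out the first property.

- The estimator *diverges* if, for every $x(0)$, every nonempty open set contains an initial error for which some input gives $\sup_t|e(t)|=\infty$.
- It has *unbounded overshoot* if, for all $c,\epsilon>0$, some solution on an interval $[0,t_1]$ has $|x(t)|,|u(t)|,|e(0)|\le\epsilon$ and $|e(t_1)|>c|e(0)|$.

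## 3 The undirected case

### 3.1 Design conditions

The centralized circle criterion asks for $P_0>0$, $L^0$ and $\tilde L^0=[\tilde L^0_1,\dots,\tilde L^0_N]$ with
$$\begin{gathered}
P_0(A-L^0C)+(A-L^0C)^\top P_0+W+\gamma^{-2}P_0B_wB_w^\top P_0<0,\\
B^\top P_0=H-\tilde L^0C.
\end{gathered}\tag{5}$$
The following result provides the benchmark for our lower bound. Its use of strong coupling follows the linear designs [7], [13].

**Theorem 1.** *Let (5) be feasible, and let the two-way links of $\mathcal G$ contain a spanning tree. Then a single choice of gains solves Problem 1 for every continuous monotone $\phi$.*

*Proof.* Change coordinates so that $P_0=I$, and use only the links of the tree. Define
$$F_k=B(B^\top B)^{-1}\tilde L_k^0C_k,\qquad D_k=\sum_jF_j-NF_k.$$
Then $\sum_kD_k=0$, each $D_k$ vanishes on $\ker C$, and
$$B^\top(I+D_k)=H-N\tilde L_k^0C_k.$$

Choose a root and define a symmetric block matrix $\bar P$ as follows. Its diagonal blocks are $I+\frac12(D_k+D_k^\top)$. If $p$ is the parent of $k$, set
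$$\bar P_{kp}=\bar P_{pk}^\top=\tfrac12\sum_{j}(D_j-D_j^\top),$$
where the sum runs over $k$ and its descendants. All other blocks are zero. By telescoping, and by $\sum_kD_k=0$ at the root, block row $k$ sums to $I+D_k$.

Let $\mathcal L$ be the Laplacian of the tree, and put
$$\mathcal K=\mathcal L\otimes I+\operatorname{diag}(C_k^\top C_k),\qquad P=\bar P+\mu\mathcal K.$$
The kernel of $\mathcal K\ge0$ is $\mathcal X=\{\mathbf 1\otimes\xi:C\xi=0\}$. The matrix $\bar P$ is the identity on $\mathcal X$, and by symmetry it leaves $\mathcal X^\perp$ invariant. Hence, for large $\mu$, we have $P>0$, and
$$Q:=P\mathcal K+\mathcal KP=\bar P\mathcal K+\mathcal K\bar P+2\mu\mathcal K^2$$
is positive semidefinite with kernel $\mathcal X$. Fix such a $\mu$ and choose, on the tree,
$$L_k=\kappa C_k^\top,\quad K_{kj}=\kappa I,\quad \tilde L_k=N\tilde L_k^0-\mu B^\top C_k^\top,\quad \tilde K_{kj}=B^\top P_{kj}.$$
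By (4), $\mathcal A=I\otimes A-\kappa\mathcal K$ and $E=(I\otimes B^\top)P$.

Now consider
$$R=P(I\otimes A)+(I\otimes A)^\top P+I\otimes W+\frac{1}{N\gamma^2}P(\mathbf 1\mathbf 1^\top\otimes B_wB_w^\top)P.$$
At a nonzero $\mathbf 1\otimes\xi\in\mathcal X$, its quadratic form equals $N\xi^\top(A+A^\top+W+\gamma^{-2}B_wB_w^\top)\xi$, which is negative by (5). Since $R$ is negative definite on $\ker Q$, Finsler's lemma gives $R-\kappa Q\le-\epsilon I$ for some $\kappa,\epsilon>0$. For $V=e^\top Pe$, completing the square in $w$ yields
$$\dot V\le-\epsilon|e|^2-2z^\top\psi-\sum_ke_k^\top We_k+N\gamma^2|w|^2.$$
Both properties follow from $z^\top\psi\ge0$. ∎

### 3.2 A motivating example

For $N\ge2$, let $x=(x_0,\dots,x_N)$ and
$$\dot x=-x-\phi(Hx)+u+w,\qquad H=I+f_0(f_1+\dots+f_N)^\top,\qquad y_k=x_k. \tag{6}$$
For $W=I$ and any $\gamma>1$, (5) holds with $P_0=I$, $L^0=0$ and $\tilde L_k^0=f_0$. Thus every undirected tree works. If the slope of $\phi$ is bounded, one-way links are enough.

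**Lemma 1.** *If $\phi$ is monotone and globally Lipschitz, then (6) has an exponentially convergent estimator on every strongly connected graph.*

*Proof.* Take $\tilde L_k=0$, $\tilde K_{kj}=0$, $L_k=\kappa f_k$ and $K_{kj}=\kappa(I-f_0f_0^\top)$. Write $e_k=a_kf_0+\eta_k$ with $\eta_k\perp f_0$, and let $w=0$. Constants below are independent of $\kappa$. Since $z_k=a_kf_0+H\eta_k$, monotonicity and the Lipschitz bound give
$$a_k\dot a_k\le-a_k^2+c|a_k||\eta_k|.$$

After reordering coordinates, $\dot\eta=-\kappa\operatorname{diag}(\mathcal L_i)\eta+O(|e|)$, where $\mathcal L_i$ is the Laplacian of $\mathcal G$ with one added to its $i$-th diagonal entry. Strong connectivity makes each $-\mathcal L_i$ Hurwitz. So some fixed $Q>0$ satisfies
$$\tfrac{d}{dt}\big(|a|^2+\eta^\top Q\eta\big)\le-2|a|^2-\kappa|\eta|^2+c'|\eta|(|a|+|\eta|).$$
The right side is negative definite for large $\kappa$. ∎

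The remaining sections show that this conclusion fails without the Lipschitz bound.

## 4 A converse distributed KYP-Lemma

We first construct two fixed nonlinearities. They are modelled on the logarithmic spiral field, the classical example of a field with bounded symmetric gradient and unbounded rotation. In $\mathbb R^{r\times r}$, let
$$J_{\alpha\beta}=f_\alpha f_\beta^\top-f_\beta f_\alpha^\top,\qquad \mathcal S=\{I\}\cup\{J_{\alpha\beta}:\alpha\ne\beta\}.$$

Choose a smooth curve $\sigma:\mathbb R\to\mathbb R^{r\times r}$ with $\|\sigma'\|\le1$ as follows. It is zero on $(-\infty,0]$. Then, for each pair of an integer $\ell\ge1$ and a matrix $S\in\mathcal S$ in turn, it travels along the segment from $0$ to $\ell S$, rests there on an interval of length two, and returns. Thus $\sigma+\sigma^\top\ge0$. The midpoint $\tau_{\ell,S}$ of the resting interval satisfies $\tau_{\ell,S}\ge\ell$. Define
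$$\phi_\pm(v)=v+\sigma(\pm\log|v|)\,v,\qquad\phi_\pm(0)=0. \tag{7}$$

Both maps are continuous, because $\|\sigma(\tau)\|\le|\tau|$. For $v\neq0$,
$$D\phi_\pm(v)=I+\sigma\pm\sigma'\,\frac{vv^\top}{|v|^2}.$$
This matrix has positive semidefinite symmetric part and norm at most $2+|\log|v||$. Integration along segments avoiding the origin, followed by continuity, shows that $\phi_\pm$ are monotone. Moreover,
$$\phi_\pm(v)=(I+\ell S)v\quad\text{if }\tfrac12\rho^\pm_{\ell,S}\le|v|\le2\rho^\pm_{\ell,S},\qquad\rho^\pm_{\ell,S}:=\exp(\pm\tau_{\ell,S}). \tag{8}$$

The map $\phi_+$ is smooth and grows at most like $|v|\log|v|$, so the corresponding solutions of (1) and (2) are unique and global. The map $\phi_-$ has unbounded slope only at the origin, like the cube root simulated in [9].

**Theorem 2 (Converse KYP equality).** *Let $r\ge3$ and consider any estimator (2). Suppose that it does not diverge for $\phi_+$, or that it does not have unbounded overshoot for $\phi_-$. Then there are symmetric matrices $P>0$ and $\Gamma\ge0$, with $\Gamma\in\mathbb R^{N\times N}$, such that*
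$$E=(\Gamma\otimes B^\top)P. \tag{9}$$

The equality imposed in [9] is the case $\Gamma=I$. An invertible $\Gamma$ plays the role of an inverse multiplier for repeated nonlinearities [14]. Here $\Gamma$ may be singular, and both $\Gamma$ and $P$ may be dense.

The proof needs one lemma. Put $G(S)=-(I\otimes BS)E$, and let $\mathcal T$ be the set of finite products of the matrices $\exp(tG(S))$ with $t\ge0$ and $S\in\mathcal S$.

**Lemma 2.** *If $\mathcal T$ is unbounded, then the estimator diverges for $\phi_+$ and has unbounded overshoot for $\phi_-$.*

*Proof.* Fix $x_*$ with $|Hx_*|=1$. Every continuous piecewise linear path $x(t)$ is realized by the input $u=\dot x-Ax+B\phi(Hx)$. This input does not appear in (3).

Suppose that $x$ is held at $\rho^\pm_{\ell,S}x_*$. By (8), as long as all $|z_k|\le\frac12\rho^\pm_{\ell,S}$, the error equation is exactly
$$\dot e=(\mathcal A+G(I)+\ell G(S))e. \tag{10}$$
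Its transition matrix over a time $t/\ell$ tends to $\exp(tG(S))$ as $\ell\to\infty$. Within that time it is bounded uniformly in $\ell$.

*Step 1: steering the error for $\phi_+$.* We claim that, from any state $(x,e)$ and for any $T\in\mathcal T$, some input brings the error arbitrarily close to $Te$ in finite time. By induction and continuity of the factors, it suffices to take $T=\exp(tG(S))$.

Choose $\ell$ large. Move $x$ along a segment to $\rho^+_{\ell,S}x_*$ in time $\delta$. The right side of (3) is bounded for $x$ on this segment and errors within distance one of $e$. So, for fixed $\ell$, the error changes by $O(\delta)$.

Now hold $x$ for a time $t/\ell$. Since $\rho^+_{\ell,S}\to\infty$, the solution of (10) satisfies the bound on the $z_k$ when $\ell$ is large. It is therefore the true error. Taking first $\ell$ large and then $\delta$ small proves the claim.

*Step 2: divergence for $\phi_+$.* As in [15], consider the subspace
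$$\mathcal B=\{e:\sup_{T\in\mathcal T}|Te|<\infty\}.$$
It is proper because $\mathcal T$ is unbounded. Fix $x(0)$, set $t_0=0$, and take a closed ball $\mathcal D_0$ of initial errors inside the given open set. All balls below have positive radius.

Suppose that a ball $\mathcal D_i$ and an input on $[0,t_i]$ have been chosen. The flow map $e(0)\mapsto e(t_i)$ is a homeomorphism, so it sends some interior point of $\mathcal D_i$ outside $\mathcal B$. By Step 1, the input can be extended so that this solution reaches $|e|>i$. By continuous dependence, the same holds for all initial errors in a closed ball $\mathcal D_{i+1}\subset\mathcal D_i$. Extend the input by zero for one more unit of time, and call the final time $t_{i+1}$.

This defines a piecewise continuous input on $[0,\infty)$. Every initial error in the nonempty set $\bigcap_i\mathcal D_i$ gives an unbounded solution.

*Step 3: overshoot for $\phi_-$.* Choose $T\in\mathcal T$ with $\|T\|>c$, and let $x(t)=\rho(t)x_*$. For each factor $\exp(tG(S))$ of $T$, from right to left, hold $\rho$ at $\rho^-_{\ell,S}$ for a time $t/\ell$. Between these values, move $\rho$ monotonically at speed $1/\ell$. Then $0<\rho\le\exp(-\ell)$, and both $x$ and $u$ tend to zero uniformly as $\ell\to\infty$.

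Along this path, (3) is smooth in $e$ near zero. Its linearization has coefficient matrix $\mathcal A+G(D\phi_-(Hx))$. Over each move, the integral of the norm of this matrix is at most a constant times
$$\ell\int_0^{\exp(-\ell)}(1+|\log\rho|)\,d\rho=\ell(\ell+2)\exp(-\ell)\longrightarrow0.$$
During each hold, the linearization is (10). Its total transition matrix therefore tends to $T$. Fix $\ell$ so large that this matrix has norm above $c$ and $|x|,|u|\le\epsilon$. A sufficiently small initial error in a maximizing direction is then amplified by more than $c$. ∎

*Proof of Theorem 2.* By Lemma 2, $\mathcal T$ is bounded. Since $J_{\beta\alpha}=-J_{\alpha\beta}$, the products involving only the matrices $J_{\alpha\beta}$ form a bounded group. Its closure is a compact group. Averaging $T^\top T$ with respect to Haar measure gives an invariant quadratic form $P>0$. Differentiation yields
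$$PG(J)+G(J)^\top P=0\quad\text{for all }J=J_{\alpha\beta}.$$
With $Y=EP^{-1}$, this reads blockwise
$$BJY_{kj}=Y_{jk}^\top JB^\top.$$

If $B^\top\xi=0$, then $JY_{kj}\xi=0$ for all $J$, and so $Y_{kj}\xi=0$. Hence $Y_{kj}=X_{kj}B^\top$ for some $r\times r$ matrix $X_{kj}$. Cancelling $B$ and $B^\top$ gives
$$JX=X'J,\qquad X=X_{kj},\quad X'=X_{jk}^\top.$$

Apply this identity to $f_\nu$ with $\nu\notin\{\alpha,\beta\}$. It gives $f_\alpha^\top Xf_\nu=0$, so $X$ is diagonal because $r\ge3$. Applied to $f_\beta$, it gives
$$X'f_\alpha=(f_\beta^\top Xf_\beta)f_\alpha\quad\text{for all }\alpha\neq\beta.$$
Using $r\ge3$ again, all diagonal entries of $X$ agree, and $X'=X$. Thus $X_{kj}=\Gamma_{kj}I$ with $\Gamma$ symmetric, which is (9).

Finally, $G(I)$ is similar to $-P^{1/2}(\Gamma\otimes BB^\top)P^{1/2}$. It has no positive eigenvalue, because $\mathcal T$ is bounded. Therefore $\Gamma\ge0$. ∎

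**Remark 1.** The slope of $\phi_+$ can be made to grow arbitrarily slowly. Given any nonnegative function $h$ tending to infinity, let $\sigma$ wait at zero long enough before each excursion. Then $\|D\phi_+(v)\|\le2+h(|v|)$, and the proof is unchanged.

## 5 A lower bound on two-way links

Let $\Omega=HB-(HB)^\top$. Call a set $\mathcal J\subseteq\mathcal V$ *symmetrizing* if
$$b^\top\Omega d=0\quad\text{for all }b,d\in\bigcap_{k\in\mathcal J}\ker(C_kB).$$
This property depends only on the plant and the sensors. We also require that the direct action of the nonlinearity on its own argument is not completely measured.

**Assumption 1.** There is a vector $b_0$ with $CBb_0=0$ and $HBb_0\neq0$.

**Theorem 3 (Lower bound).** *Let $r\ge3$, let Assumption 1 hold, and let $\mathcal G$ have $m$ two-way links. Suppose that some estimator on $\mathcal G$ does not diverge for $\phi_+$, or does not have unbounded overshoot for $\phi_-$. Then there is a symmetrizing set of at most $m+1$ nodes. If $m=0$, then every single node is symmetrizing.*

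*Proof.* By Theorem 2,
$$M:=E(I\otimes B)=(\Gamma\otimes I)\Pi,\qquad \Pi:=(I\otimes B^\top)P(I\otimes B)=\Pi^\top.$$
For $b,d\in\mathbb R^r$, let $M(b,d)$ be the $N\times N$ matrix with entries $b^\top M_{kj}d$, and define $\Pi(b,d)$ likewise. Then $M(b,d)=\Gamma\Pi(b,d)$ and $\Pi(b,d)^\top=\Pi(d,b)$. By (4),
$$(M(b,d)\mathbf 1)_k=b^\top R_kd,\qquad R_k:=(H-\tilde L_kC_k)B. \tag{11}$$

*Step 1: $\mathbf 1$ lies in the range of $\Gamma$.* Choose $b$ with $b^\top HBb_0=1$. Then (11) gives $M(b,b_0)\mathbf 1=\mathbf 1$. Hence $\Gamma\lambda=\mathbf 1$ for some $\lambda$. Since $\Gamma\ge0$ and $\Gamma\lambda\ne0$,
$$\mathbf 1^\top\lambda=\lambda^\top\Gamma\lambda>0.$$

*Step 2: counting links.* Let $\mathcal Z$ be the linear span of the matrices $M(b,d)-M(d,b)$. Every $Z\in\mathcal Z$ has the form $\Gamma\Sigma$ with $\Sigma$ skew-symmetric. Also, $Z_{kj}=0$ unless $j=k$ or $j\in\mathcal N_k$. Computing $\operatorname{tr}(Z^2)$ from each description gives
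$$-\|\Gamma^{1/2}\Sigma\Gamma^{1/2}\|_F^2=\sum_kZ_{kk}^2+2\sum_{\{k,j\}\text{ two-way}}Z_{kj}Z_{jk}. \tag{12}$$

For each two-way link, select one of its two entries. If these $m$ entries of $Z$ vanish, the right side of (12) is nonnegative. Then $\Gamma\Sigma\Gamma=0$, and therefore
$$Z\mathbf 1=\Gamma\Sigma\Gamma\lambda=0.$$
So the linear map $Z\mapsto Z\mathbf 1$ has rank at most $m$ on $\mathcal Z$.

*Step 3: selecting nodes.* Put $\Omega_k=R_k-R_k^\top$. For $Z=M(b,d)-M(d,b)$, (11) gives $(Z\mathbf 1)_k=b^\top\Omega_kd$. Form the matrix whose $k$-th row lists the entries of $\Omega_k$. Each of its columns has the form $Z\mathbf 1$, so Step 2 implies
$$\dim\operatorname{span}\{\Omega_1,\dots,\Omega_N\}\le m. \tag{13}$$
Moreover, $\lambda^\top Z\mathbf 1=\mathbf 1^\top\Sigma\mathbf 1=0$ for all $Z\in\mathcal Z$. Hence $\sum_k\lambda_k\Omega_k=0$.

The pairs $(\Omega_k,1)$ thus span a space of dimension at most $m+1$. This space contains $(0,1)$, because $\mathbf 1^\top\lambda>0$. Choose a basis among the pairs, indexed by $\mathcal J$. There are real weights with
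$$\sum_{k\in\mathcal J}\mu_k\Omega_k=0,\qquad\sum_{k\in\mathcal J}\mu_k=1.$$
If $b,d\in\bigcap_{k\in\mathcal J}\ker(C_kB)$, then $b^\top\Omega_kd=b^\top\Omega d$ for every $k\in\mathcal J$. Summing with the weights $\mu_k$ gives $b^\top\Omega d=0$, so $\mathcal J$ is symmetrizing.

If $m=0$, then (13) gives $\Omega_k=0$ for all $k$, and every singleton is symmetrizing. ∎

**Remark 2.** The proofs of Theorems 2 and 3 use no structure of $\mathcal A$. The bound therefore persists if the linear terms $K_{kj}(\hat x_j-\hat x_k)$ may use the complete graph. Only links that feed the argument of $\phi$ are counted.

## 6 The example revisited

**Corollary 1.** *Consider (6) with $N\ge2$.*

1. *If $\mathcal G$ has fewer than $N-1$ two-way links, then every estimator on $\mathcal G$ diverges for $\phi_+$ and has unbounded overshoot for $\phi_-$.*
2. *For either nonlinearity, $W=I$ and $\gamma>1$, the graphs with the fewest directed edges on which Problem 1 is solvable are exactly the undirected spanning trees.*

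*Proof.* Here $B=I$ and $r=N+1\ge3$, and Assumption 1 holds with $b_0=f_0$. If $j\in\mathcal V\setminus\mathcal J$, then $f_0$ and $f_j$ lie in $\ker C_k$ for all $k\in\mathcal J$, while $f_0^\top\Omega f_j=1$. So no proper subset of $\mathcal V$ is symmetrizing, and Theorem 3 gives the first claim.

Solvability thus needs at least $2(N-1)$ directed edges, and trees attain this number by Theorem 1. In any graph attaining it, all edges belong to two-way links. If such a graph were disconnected, Theorem 3 applied to one component would give a proper symmetrizing subset. Hence it is connected, and so it is a tree. ∎

A plant of fixed order already excludes all graphs without two-way links.

**Corollary 2.** *Take the third-order dynamics in (6), with $H=I+f_0(f_1+f_2)^\top$. Let any number of nodes each measure a subset of $\{x_1,x_2\}$, and suppose that some node does not measure both. On a graph without two-way links, every estimator diverges for $\phi_+$ and has unbounded overshoot for $\phi_-$.*

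*Proof.* Assumption 1 holds with $b_0=f_0$. The node that lacks a measurement is not symmetrizing, by the computation above. Apply the case $m=0$ of Theorem 3. ∎

**Remark 3.** The bound cannot be obtained node by node, because a node with no sensor and no two-way link can still converge. Add a sensorless node $j$ to (6), and design a tree estimator by Theorem 1. Let a further sensorless node $k$ listen to $j$ and to $\mathcal N_j$ through one-way links. Within the structure (2), it can copy the linear correction of node $j$ and use $v_k=v_j+\delta$, where $\delta=\hat x_k-\hat x_j$. Then
$$\dot\delta=-\delta-\big(\phi(v_j+\delta)-\phi(v_j)\big),$$
so $\delta$ decays exponentially by monotonicity.

## 7 Conclusion

For multivariable monotone nonlinearities, the undirected-graph assumption of [9] cannot be relaxed to strong connectivity, whatever the gains or the method of analysis. Among plants satisfying the centralized circle criterion, $N-1$ two-way links are necessary in the worst case, and they suffice when they form a spanning tree.

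The lower bound concerns the structure (2), with constant gains and one evaluation of the nonlinearity per node. Its proof uses skew-symmetric slopes, so it makes no claim about componentwise nonlinearities or gradients of convex functions.
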